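\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mypara}[1]{\smallskip\noindent\emph{\textbf{#1}\ }}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Rank}{\mathit{Rank}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\prev}{\mathit{prev}}
\newcommand{\key}{\mathit{key}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\live}{\mathit{live}}
\newcommand{\lst}{\mathit{List}}
\newcommand{\srt}{\mathit{Sorted}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Lfp}{\mathrm{Lfp}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\slots}{\mathrm{sl}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\lfpdef}{:=_{\mathit{lfp}}}

\title{Resolution-Complete Verification for Heap Logics\\[4pt]
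\large Inductive Lemmas Exist Exactly When Guarded Bounded Checks\\ Have Polynomial Resolution Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An FO-complete verifier proves every verification condition that holds under all fixpoints of its recursive definitions, and relies on inductive lemmas for the rest. We characterize what lemmas can achieve in terms of the intended semantics, namely finite heaps and least fixpoints. Encode the check on heaps of at most $n$ cells propositionally, using ordered ranks for least fixpoints, and guard every constraint and theory lemma by the allocation bits of its cells. We prove that these encodings have polynomial-size resolution refutations if and only if the condition follows from universal lemmas over the same vocabulary, proved by lexicographic induction on ranks. A single short refutation, at one sufficiently large $n$, already yields the lemmas. Tree-like refutations correspond in the same way to proofs without lemmas. The results hold for every first-order background theory. If ranks also carry a built-in successor, no sound verifier can meet the corresponding guarantee.
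\end{abstract}

\section{Introduction}
\label{sec:intro}

Verifying a program that manipulates the heap requires reasoning about recursive definitions on finite structures of unbounded size. No sound procedure proves all the valid verification conditions (VCs) that arise, so a verifier must be measured against a weaker guarantee. Murali, Balakrishnan, Councilman and Madhusudan~\cite{source} propose \emph{FO-completeness}: the verifier should prove every VC that stays valid when definitions denote arbitrary fixpoints and heaps may be infinite. They build such verifiers on natural proofs~\cite{loding}, with the aim of ruling out failures on simple tasks.

Many simple tasks escape this guarantee. Even the fact that a sorted list is a list is not FO-valid. Users close the gap with inductive lemmas, but FO-completeness does not say when suitable lemmas exist. When a proof fails, the suggestion in~\cite{source} is to ask a solver for a true counterexample among small heaps. If the solver finds none, the user seems to have learned nothing about larger heaps. We show that the \emph{cost} of this bounded check determines whether lemmas exist.

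\mypara{The notion of resolution-completeness}
The bounded check at \emph{scope} $n$ is a propositional formula describing a counterexample with at most $n$ cells. It has $n$ slots, each with a bit saying whether the slot is in use. We call the encoding \emph{guarded} if its constraints apply only to slots in use. Least fixpoints are enforced by ranks that decrease along recursive calls. A clause-learning solver that finds no counterexample produces a resolution refutation, so refutation size is a lower bound on its work.

Call a verifier \emph{resolution-complete} if it proves, for heaps of all finite sizes, every VC whose guarded encodings have resolution refutations of size polynomial in $n$. This requirement concerns only finite heaps and least fixpoints. It is not clear that it can be met, because the refutations at different scopes may be unrelated, while the verifier must find one finite argument. Our question is:
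\begin{quote}
\emph{If a verification condition can be checked efficiently on bounded heaps, must it have a proof by inductive lemmas?}
\end{quote}

\emph{Our main result is that, for guarded encodings and resolution, the answer is yes and the converse holds too. Natural proofs with inductive lemmas are resolution-complete, and they prove nothing more} (Theorem~\ref{thm:main}).

The lemmas are universally quantified over locations. They use the vocabulary of the encoding: the symbols and data atoms of the VC, its Skolem functions, and comparisons of ranks. They are proved by mutual induction with lexicographic measures, like the \texttt{decreases} clauses of auto-active verifiers, except that a rank may be used in either direction. No new recursive definitions are introduced.

\mypara{A small-scope theorem}
One scope is enough. If some guarded encoding at scope $n$ has a refutation of size $n^c$, and $n$ exceeds a computable threshold, then the VC has an inductive proof (Theorem~\ref{thm:scope}). Each lemma has at most $6c+w$ variables, where $w$ bounds the number of slots to which a propositional variable belongs. The threshold depends only on $c$, $w$ and the signature. In particular, beyond the threshold, a bug that needs more than $n$ cells rules out a refutation of size $n^c$ at scope $n$.

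\mypara{Diagnosing failed proofs}
Tree-like resolution, which models search without learning, is polynomial on these encodings exactly when instantiating the encoded axioms suffices (Theorem~\ref{thm:tree}). Learning is therefore needed precisely when lemmas are. For decidable background theories and each fixed $c$ and $w$, we also give a terminating procedure that returns a counterexample, an inductive proof, or a lower bound of $n^c$ on all large guarded checks (Theorem~\ref{thm:algorithm}).

\medskip
The closest earlier result is the gap theorem of Dantchev and Riis~\cite{dr}. For guarded encodings of pure first-order sentences, it says that resolution is polynomial exactly when the sentence has no model at all. Induction plays no role there, and they show that a built-in order on the universe destroys the gap. Ranks do need a built-in order, but they reach it only through \emph{one-way} functions out of the locations, the restriction that underlies natural proofs. Under this restriction we recover an exact criterion, and it is provability by induction.

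Our threshold is a Ramsey number, so the theorem gives no practical cutoff. For the same reason, the general lower bound for VCs without inductive proofs is only superpolynomial. Symmetry-breaking constraints and extension rules are not covered.

\section{Sources of Difficulty on Finite Heaps}
\label{sec:sources}

This section shows what a resolution-complete verifier must be able to prove, and why the notion is drawn as it is. Section~\ref{sec:prelim} gives the formal definitions, and Appendix~\ref{app:sources} proves the two theorems.

\mypara{Least Fixpoints}
Consider
\begin{align*}
\lst(x) &\lfpdef x=\nil \lor \lst(\nxt(x)),\\
\srt(x) &\lfpdef x=\nil \lor \big(\srt(\nxt(x)) \land (\nxt(x)=\nil \lor \key(x)\le\key(\nxt(x)))\big).
\end{align*}
The VC $\srt(h)\to\lst(h)$ fails under a fixpoint that marks an infinite chain as sorted but not as a list. It follows from the lemma $\srt(x)\to\lst(x)$, by induction on the rank of $\srt(x)$.

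\mypara{Finite Heaps}
Let
\[
\Head(x)\lfpdef \prev(x)=\nil \lor \nxt(\prev(x))\ne x \lor \Head(\prev(x)).
\]
The VC $\lst(h)\to\Head(h)$ says that walking backwards from a list comes to an end. It fails on an infinite heap even with least fixpoints, so ordinary induction on definitions cannot prove it. On a finite heap, if $x$ violates the implication, then so does $\prev(x)$, and $\lst(\prev(x))$ has a \emph{larger} rank. This is why we let measures use ranks in both directions.

\mypara{Counting}
For $i=1,2$ define
\begin{align*}
\mathit{Even}_i(x) &\lfpdef x=\nil\lor \mathit{Odd}_i(\nxt_i(x)), \qquad
\mathit{Odd}_i(x) \lfpdef x\ne\nil\land \mathit{Even}_i(\nxt_i(x)),\\
\mathit{In}_i(x,z) &\lfpdef x\ne\nil\land(z=x\lor \mathit{In}_i(\nxt_i(x),z)).
\end{align*}
The following valid VC says that lists of even and odd length have different heaplets:
\[
\varphi_{\mathrm{par}}:\quad \neg\big(\mathit{Even}_1(h_1)\land \mathit{Odd}_2(h_2)\land \forall z.\,(\mathit{In}_1(h_1,z)\leftrightarrow \mathit{In}_2(h_2,z))\big).
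\]

\begin{theorem}
\label{thm:parity}
For each fixed locality, every guarded encoding of $\Lfp(\varphi_{\mathrm{par}})$ at scope $n$ requires refutations of size $2^{\Omega(n^{1/4})}$. Consequently $\varphi_{\mathrm{par}}$ has no inductive proof over its own vocabulary.
\end{theorem}

\mypara{Arithmetic on Ranks}
Data may come from any background theory, but ranks can only be compared. This cannot be relaxed to include a successor.

\begin{theorem}
\label{thm:succ}
Let ranks be integers, and allow atoms $v(\bar t)=v'(\bar t')+1$ on ranks. No recursively enumerable set of finite theories without finite models contains every finite theory whose standard encodings have polynomial-size refutations.
\end{theorem}

\mypara{Unguarded Encodings}
Our characterization also needs the guards. The axioms of a strict order with no minimal element have an infinite model and use no ranks, so they have no inductive refutation. Their usual unguarded encoding nevertheless has polynomial-size resolution refutations~\cite{stalmarck}.

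\section{Verification Conditions, Lemmas, and Bounded Heaps}
\label{sec:prelim}

\subsection{Theories with Ranks}

A \emph{signature} $\sigma$ is a finite set of pointer symbols $f:\Loc^k\to\Loc$, relation symbols $R\subseteq\Loc^k$, and rank symbols $v:\Loc^k\to\Rank$, where $k\ge0$. It contains at least one location constant. Let $r\ge1$ bound the arities. A \emph{structure} interprets $\Loc$ as a nonempty set and $\Rank$ as a linear order. It is \emph{finite} if $\Loc$ is finite. Variables range over $\Loc$ only, and the atoms are $R(\bar t)$, $t=t'$ and $v(\bar t)<v'(\bar t')$. A \emph{theory} $\Phi$ is a possibly infinite set of universal sentences, called its axioms. Our results hold for all theories. We now describe those that come from VCs.

\mypara{Verification Conditions}
A VC is a first-order sentence $\varphi$ over stratified recursive predicates $I(\bar x)\lfpdef\rho_I(\bar x)$, where predicates of the same stratum occur positively in $\rho_I$. All variables range over locations. The VC and the definitions may contain \emph{data atoms}, such as $\key(x)<\key(y)+1$. These are built from functions out of the locations and are interpreted in a first-order background theory $T$.

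The frame logic VCs of~\cite{source} take this form when supports are written as membership predicates, like $\mathit{In}_i$ above. A recursive data function, read as a partial function, becomes a recursive predicate for its domain together with an equation assumed on that domain.

We regard each of the finitely many data atoms as a relation symbol applied to its location terms. The theory $\Fix(\varphi)$ consists of:
\begin{itemize}
\item the Skolemized forms of $\neg\varphi$ and of the equations $\forall\bar x.\,I(\bar x)\leftrightarrow\rho_I(\bar x)$;
\item the universal closures of all $T$-valid clauses over the data relations, with variables as arguments.
\end{itemize}
By compactness, a structure satisfies the second group exactly when its data relations arise from values in a model of $T$. So $\varphi$ is FO-valid exactly when $\Fix(\varphi)$ has no model.

The theory $\Lfp(\varphi)$ adds a rank symbol $\rk_I$ for each $I$, and the Skolemized form of $\forall\bar x.\,I(\bar x)\to\rho_I^<(\bar x)$. Here $\rho_I^<$ replaces each atom $J(\bar t)$ of the same stratum by $J(\bar t)\land\rk_J(\bar t)<\rk_I(\bar x)$. The next fact is standard; see~\cite{completion}.

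\begin{lemma}
A VC $\varphi$ holds on all finite heaps under least fixpoint semantics if and only if $\Lfp(\varphi)$ has no finite model.
\end{lemma}
\begin{proof}
Consider a finite model, one stratum at a time. The predicates form a fixpoint, so they contain the least fixpoint. By induction on ranks and monotonicity, they are also contained in it. Conversely, in a finite counterexample, rank each true atom by the stage at which it enters the least fixpoint.
\end{proof}

\subsection{Inductive Proofs}

A \emph{measure} $\mu(\bar x)$ is a finite sequence whose components are natural numbers or signed rank terms $+v(\bar t)$ and $-v(\bar t)$. We order the values of components by placing the natural numbers first, then the values $+u$ in the order of ranks, then the values $-u$ in the reverse order. Sequences are compared lexicographically, a proper prefix being smaller. A comparison of two measures is thus a quantifier-free formula.

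\begin{definition}[Inductive Refutation]
\label{def:ind}
An \emph{inductive refutation} of $\Phi$ is a finite family of quantifier-free \emph{lemmas} $\lambda_i(\bar x_i)$ over $\sigma$, with measures $\mu_i(\bar x_i)$, such that:
\begin{description}
\item[(Step)] for each $i$, every model of $\Phi$ satisfies
\[
\forall\bar x_i.\ \Big(\bigwedge_j\forall\bar y.\ \mu_j(\bar y)<\mu_i(\bar x_i)\to\lambda_j(\bar y)\Big)\to\lambda_i(\bar x_i);
\]
\item[(Goal)] $\Phi\cup\{\forall\bar x_i.\,\lambda_i\}_i$ has no model.
\end{description}
An \emph{inductive proof} of a VC $\varphi$ is an inductive refutation of $\Lfp(\varphi)$.
\end{definition}

Such a family excludes finite models: by (Goal) some lemma instance would be false, and one of least measure would contradict (Step). Without rank symbols, the same argument excludes all models.

Each obligation asserts that a universal theory, with extra constants, is unsatisfiable. Natural proofs, which instantiate quantifiers on location terms and call a quantifier-free solver, are complete for such obligations when the quantifier-free fragment of $T$ is decidable~\cite{loding}. Inductive proofs can then be found by enumeration.

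The usual pre-fixpoint rule for a quantifier-free lemma $I(\bar x)\to\psi$ is the special case with measure $(+\rk_I(\bar x))$. Indeed, the rank axiom gives $\rho_I^<$, and the induction hypothesis supplies $\psi$ at each recursive call. Lemmas proved one after another are combined by prefixing their measures with $1,2,3,\dots$.

\subsection{Bounded Heaps}

Fix a scope $n$ and put $m=|\sigma|n^r$. A structure with at most $n$ locations uses at most $m$ ranks. Elements of $[n]=\{1,\dots,n\}$ are \emph{slots}.

An \emph{entry} is a symbol applied to a tuple of slots. Its \emph{range} is $[n]$, $\{0,1\}$ or $[m]$, according to the kind of symbol. A \emph{table} $\tau$ is a partial map sending entries into their ranges. We write $\slots(\tau)$ for the slots occurring in $\tau$ as arguments or pointer values. A table \emph{evaluates} a quantifier-free formula with slots as parameters if it contains every entry read when all the terms and atoms are computed bottom-up.

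\mypara{The Standard Encoding}
The formula $E_n(\Phi)$ has a variable $\live_a$ for each slot $a$, and a variable $[e\le t]$ for each entry $e$ and non-maximal $t$ in its range. Write $[e\ne t]$ for $[e\le t-1]\lor\neg[e\le t]$, omitting literals that do not exist. Write $\neg\live(B)$ for $\bigvee_{a\in B}\neg\live_a$, and put
\[
\No(\bar a,\tau)\;=\;\neg\live(\bar a\cup\slots(\tau))\ \lor\bigvee_{e\in\mathrm{dom}(\tau)}[e\ne\tau(e)].
\]
The clauses of $E_n(\Phi)$ are:
\begin{description}
\item[(E1)] $\No(\bar a,\tau)$, whenever $\forall\bar x.\psi$ is an axiom, $\tau$ evaluates $\psi(\bar a)$ to false, and $\tau$ contains only the entries read;
\item[(E2)] $\neg\live(\bar a)\lor[f(\bar a)\ne b]\lor\live_b$, for pointer entries $f(\bar a)$ and slots $b$;
\item[(E3)] $\neg\live(\bar a)\lor\neg[e\le t]\lor[e\le t+1]$, for entries $e$ with arguments $\bar a$, whenever both variables exist.
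\end{description}
This formula is satisfiable exactly when $\Phi$ has a model with at most $n$ locations. For finite $\Phi$ it has polynomial size. The clauses (E1) that come from $T$ are theory lemmas, which a solver generates on demand.

A \emph{refutation} derives the empty clause by resolution and weakening. Its \emph{size} is its number of clauses, so only the theory lemmas actually used are counted. Its \emph{width} is the largest number of literals in a clause. It is \emph{tree-like} if each occurrence of a clause is used at most once.

\mypara{Guarded Encodings}
Our lower bounds apply to a wider class of encodings. Let $L\subseteq[n]$ and $H\subseteq[m]$ be nonempty. A \emph{view} over $(L,H)$ is a pair $V=(X,\tau)$, where $\emptyset\ne X\subseteq L$ and $\tau$ is defined on exactly the entries with arguments in $X$. Its pointer values lie in $L$ and its ranks in $H$. The view is \emph{conflicting} if $\tau$ evaluates to false some axiom instance $\psi(\bar a)$ with $\bar a$ in $X$.

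\begin{definition}[Guarded Encoding]
\label{def:guarded}
A \emph{guarded encoding} of $\Phi$, with scope $n$ and \emph{locality} $w\ge1$, is a set of clauses over the variables $\live_a$ and some \emph{content variables}. Each content variable has a set of at most $w$ slots, its \emph{owners}. It also has a \emph{meaning}, a Boolean function of the entries whose arguments are among its owners. Each clause $C$ has a \emph{base} $B\subseteq[n]$ such that:
\begin{description}
\item[(G1)] $B$ contains the owners of all content variables in $C$, and $C$ contains $\neg\live(B)$;
\item[(G2)] for every $L$ and every non-conflicting view $(X,\tau)$ over $(L,[m])$ with $B\subseteq X$, the clause $C$ is true when $\live_a$ is read as $a\in L$ and content variables are given their meanings in $\tau$.
\end{description}
\end{definition}

The standard encoding is guarded with locality $r$. The definition also admits one-hot and binary encodings of entries. It admits auxiliary variables for comparators or flattened subformulas, provided their defining clauses carry the guards.

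\begin{lemma}
\label{lem:small}
If $\Phi$ has a model with at most $n$ locations, every guarded encoding with scope $n$ is satisfiable.
\end{lemma}
\begin{proof}
Write the model as a non-conflicting view $(L,\tau)$ over $(L,[m])$. Make exactly the slots in $L$ live, and give content variables with all owners in $L$ their meanings. A clause with base inside $L$ holds by (G2), and any other holds by (G1).
\end{proof}

\section{Resolution-Completeness of Inductive Proofs}
\label{sec:main}

\begin{theorem}[Main Theorem]
\label{thm:main}
For every theory $\Phi$, and in particular for $\Phi=\Lfp(\varphi)$, the following are equivalent.
\begin{enumerate}
\item $\Phi$ has an inductive refutation.
\item The formulas $E_n(\Phi)$ have refutations of bounded width and polynomial size.
\item For some $c$ and $w$ and infinitely many $n$, some guarded encoding of $\Phi$ with scope $n$ and locality $w$ has a refutation of size at most $n^c$.
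\end{enumerate}
\end{theorem}

Clearly (2) implies (3). Lemma~\ref{lem:upper} shows that (1) implies (2), and Theorem~\ref{thm:scope} shows that (3) implies (1).

For finite $\Phi$, condition (2) also bounds running time. Atserias, Fichte and Thurley~\cite{aft} show that, for fixed $W$, their randomized clause-learning solver with restarts refutes any formula that has a width-$W$ refutation in polynomial time with high probability. On the standard encodings, that solver is therefore polynomial exactly when an inductive refutation exists.

\subsection{From Lemmas to Refutations}

This direction follows the Paris--Wilkie translation of induction into propositional proofs~\cite{pw}.

\begin{lemma}
\label{lem:upper}
If $\Phi$ has an inductive refutation, the formulas $E_n(\Phi)$ have refutations of bounded width and polynomial size. If $\Phi$ has no model, these can be taken tree-like.
\end{lemma}
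\begin{proof}
Prefix all measures with $0$, and add the lemma $\mathit{false}$, with no variables and measure $(1)$. Its obligation (Step) follows from (Goal).

By Herbrand's theorem, for each $i$ there is a finite set $\Gamma_i(\bar x)$ such that no structure satisfies $\Gamma_i(\bar x)\cup\{\neg\lambda_i(\bar x)\}$. Each member is either an axiom instance $\psi(\bar t)$ or a hypothesis instance $\mu_j(\bar t)<\mu_i(\bar x)\to\lambda_j(\bar t)$, where $\bar t$ are terms in $\bar x$.

A \emph{violation} is a triple $(i,\bar a,\tau)$ in which $\tau$ consists of the entries read in evaluating $\lambda_i(\bar a)$ and $\mu_i(\bar a)$, and makes $\lambda_i(\bar a)$ false. There are polynomially many violations. We derive $\No(\bar a,\tau)$ for each, in increasing order of the value of $\mu_i(\bar a)$.

Given a violation, build a \emph{query tree} of tables with root $\tau$. A node $\tau'$ is a leaf if it evaluates all of $\Gamma_i(\bar a)$ and all the substituted terms. Otherwise, pick an entry $e$ that is needed next and branch on its value. The arguments of $e$ lie in $\bar a\cup\slots(\tau')$. The height of the tree is bounded independently of $n$. We derive $\No(\bar a,\tau')$ for each node $\tau'$, starting from the leaves.

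A leaf extends to a structure on $[n]$ in which $\lambda_i(\bar a)$ is false, so it falsifies a member of $\Gamma_i(\bar a)$. If this is an axiom instance, the leaf's clause is a weakening of a clause (E1). If it is a hypothesis instance, the leaf's clause is a weakening of the clause of a violation with smaller measure.

At an inner node that queries $e$, the child for value $t$ has the clause $\No(\bar a,\tau')\lor[e\ne t]$. If $e$ is a pointer entry and $t$ is a new slot, that clause has the additional literal $\neg\live_t$, which we remove by resolving with (E2). Resolving the resulting clauses on the variables $[e\le t]$, in increasing order of $t$, gives $\No(\bar a,\tau')$.

The violation of $\mathit{false}$ yields the empty clause. All clauses have bounded width, and each query tree has polynomial size. If $\Phi$ has no model, $\mathit{false}$ is the only lemma needed, and its single query tree gives a tree-like refutation.
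\end{proof}

\subsection{Shrinking a Refutation}

For the converse, we first make each clause mention few slots. A \emph{restriction} $(L,\gamma)$ consists of a nonempty set $L$ of slots and a truth assignment $\gamma$ to the content variables. It sets $\live_a$ to true exactly for $a\in L$. It sets each content variable having an owner outside $L$ according to $\gamma$, and leaves the others unset.

For a clause $C$, let $\slots(C)$ consist of the owners of its content variables and the slots $a$ with $\neg\live_a\in C$. The \emph{footprint} of $C$ is $\slots(C)\cap L$. The two-case argument below is adapted from~\cite{amo,aln}.

\begin{lemma}
\label{lem:restrict}
Let $S\ge n\ge100$ and $s=\lceil5w\ln S\rceil$. Consider at most $S$ clauses over the variables of a guarded encoding with scope $n$ and locality $w$. There are $\gamma$ and a set $L_0$ of at least $\sqrt n/2$ slots such that, for every nonempty $L\subseteq L_0$, each clause is satisfied by $(L,\gamma)$ or has a footprint of size less than $s$.

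If $S=n^c$ for an integer $c\ge1$ and $s\le n^{1/6}$, the bound $s$ can be replaced by $6c$.
\end{lemma}
\begin{proof}
Put each slot in $L_0$ with probability $n^{-1/2}$ and choose $\gamma$ uniformly, all independently. Say that $C$ is \emph{killed} if it contains $\neg\live_a$ with $a\notin L_0$, or a content literal that is true under $\gamma$ and has an owner outside $L_0$. A killed clause is satisfied by $(L,\gamma)$ for every $L\subseteq L_0$.

Suppose $|\slots(C)|\ge s$. Greedily choose at least $s/w$ literals of $C$, each contributing a slot to $\slots(C)$ that no earlier choice contributed. These slots are distinct, and so are the chosen variables. Each slot and its literal kill $C$ with probability at least $(1-n^{-1/2})/2\ge1/3$, independently. So $C$ survives with probability at most $(2/3)^{5\ln S}\le S^{-2}$.

If $|\slots(C)|<s$, the first claim holds for $C$ automatically. Under the additional hypotheses,
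\[
\Pr\big[\,|\slots(C)\cap L_0|\ge6c\,\big]\le(sn^{-1/2})^{6c}\le n^{-2c}=S^{-2}.
\]
By Chebyshev's inequality, $|L_0|<\sqrt n/2$ has probability at most $4/\sqrt n$. The total failure probability is at most $1/S+4/\sqrt n<1$.
\end{proof}

\subsection{Removing the Names of Slots}

We next replace the refutation by an object that treats all slots alike, in the manner of the pebble game for resolution width~\cite{ad}. Fix $L$, $H$ and $K$, and consider the views over $(L,H)$ with at most $K$ slots. Let $W_0$ be the set of conflicting ones. Let $W_{t+1}$ consist of $W_t$ and the views $(X,\tau)$ for which either
\begin{itemize}
\item the restriction to some nonempty subset of $X$ lies in $W_t$; or
\item $|X|<K$ and, for some $a\in L\setminus X$, every extension to $X\cup\{a\}$ lies in $W_t$.
\end{itemize}
The \emph{depth} of a view is the least $t$ such that it lies in $W_t$, or $\infty$ if there is none. Depth depends on $\Phi$, but not on the encoding or on the names of the slots in $L$.

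\begin{lemma}
\label{lem:game}
Suppose a guarded encoding of locality $w$ has a refutation in which each clause is satisfied by $(L,\gamma)$ or has a footprint of size at most $k$, where $k\ge1$. Let $K=k+w$. Then, for every nonempty $H\subseteq[m]$, all views over $(L,H)$ with at most $K$ slots have finite depth.
\end{lemma}
\begin{proof}
Say that a view \emph{falsifies} $C$ if its slots include the footprint of $C$, and every literal of $C$ is false when the unset variables receive their meanings and the rest follow $(L,\gamma)$. We show, by induction along the refutation, that every view $V=(X,\tau)$ falsifying a clause $C$ has finite depth. The lemma follows because every view falsifies the empty clause.

Since $C$ is not satisfied by the restriction, its footprint has at most $k$ slots. Restrict $V$ to that footprint, or to one slot if the footprint is empty. It suffices to treat this smaller view, so assume $|X|\le k$.

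If $C$ is an input clause, its base lies in its footprint by (G1), and none of its content variables is set. By (G2), $V$ is conflicting. If $C$ is a weakening, $V$ falsifies the premise.

Suppose $C$ is obtained by resolving on $z$. Let $X'=X\cup(\slots(z\lor\neg z)\cap L)$, so that $|X'|\le K$. Each extension of $V$ to $X'$, together with the restriction, gives $z$ a value and falsifies one premise. These finitely many extensions therefore have finite depth. Removing the new slots one at a time shows that $V$ has finite depth.
\end{proof}

\subsection{Extracting Lemmas and Measures}

Given $K$, put
\[
d=|\sigma|K^r,\qquad \ell=K+d.
\]
Let $Y$ be a nonempty set of at most $K$ locations of a structure $M$. Let $Y^+$ consist of $Y$ and the values of all pointer symbols on $Y$. Then $|Y^+|\le\ell$, and the rank symbols take at most $d$ values on $Y$. Choose an injection $\iota:Y^+\to L$ and an order embedding $\theta$ of those ranks into $H$. They carry the entries of $M$ over $Y$ to a view with slots $\iota(Y)$, which we call a \emph{copy} of $Y$. Restrictions of copies are copies.

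\begin{lemma}
\label{lem:copy}
Let $M\models\Phi$ have more than $\ell$ locations, let $|L|\ge\ell$, and let $V$ be a copy of $Y$ via $\iota$ and $\theta$.
\begin{enumerate}
\item $V$ is not conflicting.
\item If $|Y|<K$ and $a\in L\setminus\iota(Y)$, there is $b\notin Y$ such that $\iota$ extends to an injection $(Y\cup\{b\})^+\to L$ sending $b$ to $a$. Every extension of $\theta$ to an order embedding of the ranks on $Y\cup\{b\}$ then gives a copy that extends $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
A formula evaluated by $V$ has the same truth value as its preimage in $M$, which gives (1). For (2), take $b=\iota^{-1}(a)$ if $a\in\iota(Y^+)$, and any $b\notin Y^+$ otherwise. The injection extends because $|(Y\cup\{b\})^+|\le\ell$.
\end{proof}

A \emph{shape} is a view with $L=[\ell]$ and at most $K$ slots whose set of ranks is $[j]$ for some $j\ge0$. Necessarily $j\le d$, so there are finitely many shapes. A \emph{pattern} over a linear order $D$ is a shape with ranks $[j]$, together with \emph{coordinates} $u_1<\dots<u_j$ in $D$. Write $P(D)$ for the set of patterns. Substituting coordinates for ranks identifies $P(H)$ with the views over $([\ell],H)$ having at most $K$ slots. Order embeddings act on patterns through their coordinates.

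\begin{lemma}[Proof in Appendix~\ref{app:lex}]
\label{lem:lex}
Let $\preceq$ be a total preorder on $P(\mathbb Q)$ that is invariant under the automorphisms of $(\mathbb Q,<)$. Each shape can be assigned a sequence $\mu$ of natural numbers and signed coordinates so that $p\prec q$ implies $\mu(p)<\mu(q)$.
\end{lemma}

\begin{lemma}
\label{lem:extract}
There is a number $m_K$, computable from $\sigma$ and $K$, with the following property. Suppose all views over $([\ell],[m_K])$ with at most $K$ slots have finite depth, and $\Phi$ has no model with at most $\ell$ locations. Then $\Phi$ has an inductive refutation with at most $K$ variables per lemma.
\end{lemma}
\begin{proof}
\emph{Making depth uniform.} For $U\subseteq[m_K]$ of size $j\le2d$, let $u:[j]\to U$ be the increasing enumeration. Colour $U$ by
\[
\{(p,q)\in P([j])^2:\dep(up)\le\dep(uq)\}.
\]
The number of colours is bounded in terms of $\sigma$ and $K$. Using Ramsey's theorem for each $j\le2d$, choose $m_K$ so large that there is always a set $H\subseteq[m_K]$ of size $d(d+2)$ on whose subsets the colour depends only on the size. For $p,q\in P(H)$, the comparison of their depths then depends only on their shapes and the relative order of their coordinates.

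For patterns $p,q$ over any linear order, define $p\preceq q$ to mean $\dep(\theta p)\le\dep(\theta q)$, where $\theta$ embeds their coordinates jointly in $H$. The choice of $\theta$ does not matter. Since $|H|\ge3d$, any three patterns embed together, so $\preceq$ is a total preorder. On $P(\mathbb Q)$ it is invariant. Lemma~\ref{lem:lex} gives a sequence $\mu_i$ for each shape $i$ such that
\begin{equation}
\label{eq:lex}
p\prec q\ \Longrightarrow\ \mu(p)<\mu(q).
\end{equation}
Every finite linear order embeds in $\mathbb Q$, so \eqref{eq:lex} holds over all linear orders.

\emph{The lemmas.} Let shape $i$ have slots $a_1,\dots,a_k$. Let $\chi_i(x_1,\dots,x_k)$ be its diagram, with $x_j$ standing for $a_j$. This is the conjunction of all equalities and disequalities among the variables and the pointer symbols applied to them, all relation literals on the variables, and all positive and negative comparisons of ranks on the variables, as they hold in the shape. Put $\lambda_i=\neg\chi_i$. Turn $\mu_i$ into a measure by naming each coordinate with a rank term that has that value in the shape.

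Every single location of every structure satisfies some $\chi_i$, so (Goal) holds.

\emph{The step.} Let $M\models\Phi$, so $M$ has more than $\ell$ locations. Suppose $\chi_i(\bar x)$ holds in $M$. Let $Y$ be the set of locations in $\bar x$, and let $p$ be the pattern of shape $i$ whose coordinates are the ranks on $Y$. The diagram determines an injection $\iota:Y^+\to[\ell]$. Choose an embedding $\theta$ of the coordinates in $H$ that leaves at least $d$ unused elements in every gap, including both ends. This is possible because $|H|=d+(d+1)d$.

The copy $\theta p$ is not conflicting, so its depth is $t+1$ for some finite $t$. There are two cases.
\begin{itemize}
\item Some restriction of $\theta p$ has depth at most $t$. It is a copy, via $\theta$, of a subset $Y'$ of $Y$.
\item Every extension of $\theta p$ to some slot $a$ has depth at most $t$. Take $b$ from Lemma~\ref{lem:copy} and put $Y'=Y\cup\{b\}$. There are at most $d$ new ranks, so $\theta$ extends to them within $H$. The resulting copy of $Y'$ has depth at most $t$.
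\end{itemize}
In both cases the copy of $Y'$ is $\theta q$, for a pattern $q$ over the ranks of $M$ with $q\prec p$. Let $j$ be the shape of $q$, and let $\bar y$ list $Y'$ accordingly. Then $\lambda_j(\bar y)$ is false, and $\mu_j(\bar y)<\mu_i(\bar x)$ by \eqref{eq:lex}. This is the contrapositive of (Step).
\end{proof}

\begin{theorem}[One Scope Suffices]
\label{thm:scope}
There is a computable function $n_0(\sigma,w,c)$, for integers $w,c\ge1$, with the following property. Let $\Phi$ be a theory over $\sigma$ and let $n\ge n_0(\sigma,w,c)$. If some guarded encoding of $\Phi$ with scope $n$ and locality $w$ has a refutation of size at most $n^c$, then $\Phi$ has an inductive refutation with at most $6c+w$ variables per lemma. In particular, $\Phi$ has no finite model of any size.
\end{theorem}
\begin{proof}
Let $K=6c+w$. Choose $n_0\ge\max(100,4\ell^2,m_K)$ so that $\lceil5wc\ln n\rceil\le n^{1/6}$ for all $n\ge n_0$. Apply Lemma~\ref{lem:restrict} to the clauses of the refutation, and take $L\subseteq L_0$ of size $\ell$. By Lemma~\ref{lem:game} with $H=[m_K]$, and after renaming $L$ to $[\ell]$, all views over $([\ell],[m_K])$ with at most $K$ slots have finite depth. By Lemma~\ref{lem:small}, $\Phi$ has no model with at most $\ell$ locations. Lemma~\ref{lem:extract} applies.
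\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Diagnosing Failed Proofs}
\label{sec:diagnosis}

\subsection{When Lemmas Are Needed}

The next theorem extends the criterion of Riis~\cite{riis} to ranks and background theories, with a superpolynomial lower bound in place of his exponential one.

\begin{theorem}
\label{thm:tree}
If $\Phi$ has no model, the formulas $E_n(\Phi)$ have tree-like refutations of polynomial size. If $\Phi$ has a model, then for all $c,w$ and all sufficiently large $n$, no guarded encoding with scope $n$ and locality $w$ has a tree-like refutation of size at most $n^c$.
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{lem:upper}. For the second, let $M\models\Phi$ and $K=6c+w$. Suppose such a refutation exists with $n\ge\max(n_0,2^d)$. By Lemma~\ref{lem:small}, $M$ has more than $\ell$ locations.

For a node of the refutation, follow the path to it from the empty clause. At each resolution step, collect the pivot literal of the premise entered. The resulting \emph{path clause} contains the clause at the node. Apply Lemma~\ref{lem:restrict} to the path clauses, and take $L\subseteq L_0$ of size $\ell$.

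Start at the empty clause with a copy of one location, on a slot $a_0$. We walk towards a leaf, maintaining a copy that falsifies the current path clause. Its slots are $a_0$ and the footprint of that clause, so there are at most $6c$ of them. At a resolution step on $z$, use Lemma~\ref{lem:copy} to add the at most $w$ slots of $\slots(z\lor\neg z)\cap L$. Then enter the premise whose pivot literal is false. At a weakening step, enter the premise.

No slot is ever dropped, so at most $d$ ranks are met on the whole walk. We can embed them as they arrive, by placing each at the midpoint of the appropriate gap in the interval from $0$ to $2^d$. At the leaf, a non-conflicting view falsifies an input clause and contains its base. This contradicts (G2).
\end{proof}

Thus $\varphi$ is FO-valid exactly when $E_n(\Fix(\varphi))$ has polynomial tree-like refutations. For the exact encodings $E_n(\Lfp(\varphi))$, Theorems~\ref{thm:main} and~\ref{thm:tree} divide the VCs valid on finite heaps into three classes:
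\begin{center}
\begin{tabular}{lll}
\hline
Proof from $\Lfp(\varphi)$ & Tree-like resolution & General resolution\\
\hline
Instantiation suffices & polynomial & polynomial\\
Lemmas are needed and suffice & superpolynomial & polynomial\\
No inductive proof exists & superpolynomial & superpolynomial\\
\hline
\end{tabular}
\end{center}
The VC $\srt(h)\to\lst(h)$ is in the second class, since its infinite countermodel can be ranked by decreasing integers. The VC $\varphi_{\mathrm{par}}$ is in the third.

\subsection{A Terminating Procedure}

\begin{theorem}
\label{thm:algorithm}
Suppose the quantifier-free fragment of $T$ is decidable. There is an algorithm that, given a VC $\varphi$ and integers $c,w\ge1$, terminates with one of:
\begin{enumerate}
\item a finite counterexample to $\varphi$;
\item an inductive proof of $\varphi$;
\item the correct assertion that, for every $n\ge n_0(\sigma,w,c)$, no guarded encoding of $\Lfp(\varphi)$ with scope $n$ and locality $w$ has a refutation of size at most $n^c$.
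\end{enumerate}
\end{theorem}
\begin{proof}
We can decide whether a view is conflicting: check the finitely many axioms that do not come from $T$, and test its data literals for $T$-satisfiability. Let $K=6c+w$. Search for a model with at most $\ell$ locations, and return it if there is one.

Otherwise compute the depths of the views over $([\ell],[m_K])$. If all are finite, carry out Lemma~\ref{lem:extract}. The set $H$ is found by finite search. The measures are found by enumeration, since \eqref{eq:lex} needs checking only on $P([2d])$. If some depth is infinite, the proof of Theorem~\ref{thm:scope} shows that (3) holds.
\end{proof}

By Theorem~\ref{thm:main}, a VC with an inductive proof receives answer (2) whenever $w\ge r$ and $c$ is large enough. A VC with a finite counterexample receives answer (1) for all large $c$.

\section{Related Work}

FO-completeness for heap logics is due to Murali et al.~\cite{source}, whose discussion of prover failures and bounded counterexamples prompted our question. It rests on the completeness of instantiation for one-way theories~\cite{loding}. Elad, Murali and Shoham~\cite{ems} study fold/unfold reasoning in separation logic through a similar relaxation. These characterizations use nonstandard models and concern proofs without induction. The lemma synthesis of~\cite{fossil} is complete relative to the existence of lemmas of a given form. Our result concerns when lemmas exist, for an induction rule that extends the pre-fixpoint rule.

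In proof complexity, Riis~\cite{riis} proved the gap theorem for tree-like resolution. Dantchev and Riis~\cite{dr} extended it to general resolution for relativized sentences, and our guards are their relativization; see also~\cite{dm}. Without rank symbols, Theorem~\ref{thm:main} reduces to their criterion. What we add is the treatment of ordered ranks, where short refutations exist despite infinite models, and the extraction of an induction from those refutations. We know of no earlier converse of this kind to the Paris--Wilkie translation~\cite{pw}.

Several tools are borrowed. The restriction argument comes from~\cite{amo,aln}, and the game from~\cite{ad}. Using Ramsey's theorem to make a function depend only on order types is the method of canonical functions~\cite{bp}. The dominant-coordinate step in Lemma~\ref{lem:lex} is essentially known from lexicographic preferences~\cite{fishburn} and from definable orders on tuples~\cite{bkl}. Ben-Amram~\cite{benamram} obtains similar ranking functions for monotonicity constraints. Theorem~\ref{thm:parity} is a heap version of the classical hardness of counting for resolution.

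The small-scope hypothesis~\cite{jackson} holds that most bugs have small witnesses. Invisible invariants~\cite{prz} and I4~\cite{i4} generalize proofs of small instances to universal invariants, and Karbyshev et al.~\cite{updr} can certify that no universal invariant exists. Theorem~\ref{thm:scope} gives, for VCs, a condition on proof size under which generalization is guaranteed to be possible.

\section{Conclusions}

Natural proofs with lexicographic induction on ranks prove exactly the VCs whose guarded bounded checks have polynomial resolution refutations. This gives lemma-based verification a completeness guarantee stated in terms of finite heaps and least fixpoints. It also shows that, on these encodings, a resolution-based bounded checker scales only where an unbounded proof exists.

Two questions remain. The first is the true size of the threshold in Theorem~\ref{thm:scope}, which decides whether lemmas can be read from the learned clauses of realistic solver runs. The second is whether adding a counting rule to Definition~\ref{def:ind} captures a stronger propositional system in the same way. Such a rule should prove $\varphi_{\mathrm{par}}$.

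\appendix

\section{Proofs for Section~\ref{sec:sources}}
\label{app:sources}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
The theory $\Lfp(\varphi_{\mathrm{par}})$ consists of two theories $\Phi_1,\Phi_2$, over signatures $\sigma_1,\sigma_2$ that share only $\nil$, and the linking axiom $\forall z.\,\mathit{In}_1(h_1,z)\leftrightarrow\mathit{In}_2(h_2,z)$. Here $r=2$.

Suppose a guarded encoding has a refutation of size at most $S$, where $S\ge n\ge100$. Let $K=\lceil5w\ln S\rceil+w$ and $\ell=K+|\sigma|K^2$. We show that $\ell>\sqrt n/2$, which gives the size bound. If not, Lemmas~\ref{lem:restrict} and~\ref{lem:game} give a set $L$ of size $\ell$ such that all views over $(L,[m])$ with at most $K$ slots have finite depth.

Let $M_1\models\Phi_1$ consist of $\nil$ and a list of $2\ell$ cells starting at $h_1$. Let $M_2\models\Phi_2$ consist of $\nil$ and a list of $2\ell+1$ cells starting at $h_2$. Rank true atoms by their stages and false atoms by $1$. All ranks are at most $2\ell+2\le m$.

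Call a view \emph{good} if, for $i=1,2$, its $\sigma_i$-part is a copy of a subset of $M_i$ with $\theta$ the identity. Copying $\{\nil\}$ from both structures to the same slot gives a good view. Restrictions of good views are good. Applying Lemma~\ref{lem:copy} to each $M_i$ separately shows that a good view with fewer than $K$ slots has a good extension to any further slot.

A good view $(X,\tau)$ falsifies no instance of $\Phi_1$ or $\Phi_2$. If it evaluates the linking axiom at a slot $a$, then each side is true exactly when $a\ne\tau(\nil)$. So good views are not conflicting. By induction on $t$, none lies in $W_t$, a contradiction.

The last claim of the theorem follows from Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succ}]
Let $\mathcal M$ be a deterministic two-counter machine with state set $Q$. Use a location constant $h$, a pointer $\nxt$, unary relations $\mathit{At}_q$ for $q\in Q$, a rank constant $o$, and unary rank symbols $v_1,v_2,v$. A location $x$ \emph{carries} the configuration $(q,j_1,j_2)$ if $\mathit{At}_q(x)$ holds and $v_i(x)=o+j_i$ for $i=1,2$.

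The finite theory $\Phi_{\mathcal M}$ says that $h$ carries the initial configuration. For each non-halting $q$, it says that if $\mathit{At}_q(x)$ holds, then the state and counters at $\nxt(x)$ result from executing the instruction of $q$ at $x$, and $v(\nxt(x))<v(x)$.

If $\mathcal M$ halts, its run gives a finite model. Suppose it does not halt. Consider each slot $a$ and each table $\tau$ on the entries $\mathit{At}_q(a),o,v_1(a),v_2(a),v(a)$ under which $a$ carries a configuration of the run. There are at most $n|Q|m^4$ such pairs. We derive $\No(a,\tau)$ in increasing order of $\tau(v(a))$.

Use a query tree, as in Lemma~\ref{lem:upper}, that evaluates the axiom for $q$ at $a$. Each leaf either falsifies that axiom, or contains such a table for the slot $\nxt(a)$, with the next configuration and a smaller value of $v$. A final query tree, for the initial axiom and $v(h)$, derives the empty clause. The refutation has polynomial size.

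A set as in the theorem would therefore contain $\Phi_{\mathcal M}$ exactly when $\mathcal M$ does not halt, and so cannot be recursively enumerable.
\end{proof}

\section{Proof of Lemma~\ref{lem:lex}}
\label{app:lex}

For finite $A\subseteq\mathbb Q$, let $G_A$ be the group of automorphisms of $(\mathbb Q,<)$ fixing $A$ pointwise. Call a coordinate of a pattern \emph{free} if it is not in $A$. We prove a more general claim:
\begin{quote}
If $P\subseteq P(\mathbb Q)$ is a union of $G_A$-orbits, each orbit can be assigned a sequence $\mu$ so that $p\prec q$ implies $\mu(p)<\mu(q)$ on $P$.
\end{quote}
There are finitely many such orbits, and for $A=\emptyset$ they are the shapes. We use induction on the largest number of free coordinates of a pattern in $P$.

\mypara{Blocks}
The \emph{block} of $p$ is
\[
\{q\in P: gp\preceq q\preceq g'p\text{ for some }g,g'\in G_A\}.
\]
It is convex and $G_A$-invariant. If $q$ lies in the block of $p$, then $g'^{-1}q\preceq p\preceq g^{-1}q$, so the two blocks coincide. Thus $P$ splits into finitely many blocks, linearly ordered by $\prec$. The first component of $\mu$ is the position of the block in this order.

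If all patterns in a block are equivalent, nothing more is needed. This covers the base case, where all orbits are singletons. Otherwise fix an orbit $O$ in the block. It contains two inequivalent patterns, since the block is its convex hull.

\mypara{A Dominant Coordinate}
Identify $O$ with its set of tuples of free coordinates. This is an open convex subset of $\mathbb Q^k$ for some $k\ge1$.

Call a pair $(p,p')$ in $O$ a \emph{small move} if the $k$ closed intervals spanned by corresponding coordinates are pairwise disjoint. Small moves with the same vector of signs of $p'-p$ are related by an element of $G_A$, so they compare in the same way under $\preceq$. Subdividing a line segment joins any two points of $O$ by small moves that all have the sign vector of their difference. Hence the comparison of any $p,p'\in O$ depends only on the signs of $p'-p$.

For $\delta\in\mathbb Q^k$, let $\varepsilon(\delta)$ be $1$, $0$ or $-1$ according as a move with the signs of $\delta$ goes up, stays level, or goes down. Then $\varepsilon(-\delta)=-\varepsilon(\delta)$. Performing small multiples of two moves in succession shows:
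\begin{quote}
if $\varepsilon(\delta),\varepsilon(\delta')\ge0$, then $\varepsilon(\delta+\delta')\ge0$, strictly if either inequality is strict.
\end{quote}
Choose signed unit vectors $e_1,\dots,e_k$ with $\varepsilon(e_i)\ge0$. The relation $\varepsilon(e_j-e_i)\ge0$ is a total preorder on indices, so some $j$ satisfies it for all $i$. If $\varepsilon(e_j)=0$, then every $\varepsilon(e_i)=0$, and $\varepsilon$ vanishes identically. This is impossible, so $\varepsilon(e_j)=1$.

Now let $\delta=\sum_i\delta_ie_i$ with $\delta_j>0$, and write
\[
\delta=\frac{\delta_j}{k}e_j+\sum_{i\ne j}\Big(\frac{\delta_j}{k}e_j+\delta_ie_i\Big).
\]
Each bracket has the signs of $e_j+e_i$, $e_j$ or $e_j-e_i$, so $\varepsilon(\delta)=1$. Suppose $e_j$ is the positive unit vector. The other case is symmetric, using an infimum and a minus sign below. Writing $u(p)$ for the $j$th free coordinate, we have shown
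\begin{equation}
\label{eq:dom}
u(p)<u(p')\ \Longrightarrow\ p\prec p'\qquad(p,p'\in O).
\end{equation}

\mypara{Extension to the Block}
The values $u(p)$, for $p\in O$, lie in one component $J$ of $\mathbb R\setminus A$. For $q$ in the block, put
\[
\pi(q)=\sup\{u(p):p\in O,\ p\preceq q\}.
\]
There are $p_1,p_2\in O$ with $p_1\preceq q\preceq p_2$. By \eqref{eq:dom}, $u(p_1)\le\pi(q)\le u(p_2)$, so $\pi(q)\in J$. The map $\pi$ is monotone. It commutes with $G_A$, whose elements extend uniquely to automorphisms of $(\mathbb R,<)$.

Thus $\pi(q)$ is fixed by every automorphism that fixes $A$ and the coordinates of $q$. Every real number outside this finite set is moved by some such automorphism. So $\pi(q)$ is a free coordinate of $q$, and its index is constant on each orbit. We take $+\pi$ as the second component of $\mu$.

\mypara{The Remaining Components}
Fix $t\in J\cap\mathbb Q$. Since $G_A$ is transitive on $J\cap\mathbb Q$, the fibre $\pi^{-1}(t)$ meets each $G_A$-orbit of the block in exactly one $G_{A\cup\{t\}}$-orbit. Its patterns have one free coordinate fewer relative to $A\cup\{t\}$. The induction hypothesis assigns sequences to these orbits, and we append them to the first two components.

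Let $p\prec q$. If their blocks differ, the first component gives $\mu(p)<\mu(q)$. Otherwise $\pi(p)\le\pi(q)$, and if this is strict the second component decides. If $\pi(p)=\pi(q)$, one element of $G_A$ moves both patterns into $\pi^{-1}(t)$. It preserves $\prec$ and the comparison of sequences, so the appended components give $\mu(p)<\mu(q)$. \qed

\end{document}
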